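# Faster Relational Clustering Using Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The result of a join can be far larger than the database, so one would like to cluster it without computing it. For an acyclic join over relations with $N$ tuples, the best published algorithms for $k$-center, $k$-median and $k$-means take $\tilde O(kN)$ time. We reduce this to $\tilde O(Nk^{2/3+\delta})$ for every $\delta>0$ and all $k\le N^{3/2}$. The exponent does not depend on the query, and a polynomial saving persists for all larger $k$. We also improve the approximation factors for $k$-median and $k$-means. The key step shows that all three problems are equivalent, up to polylogarithmic factors, to listing the nonempty cells of a grid. For chain joins the time drops to $\tilde O(Nk^{1/2+\delta}+k^{O(1)})$. Beating the exponent $1/2$, even with polynomially more than $k$ centers, would refute the directed cycle hypothesis.

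## 1 Introduction

Clustering algorithms usually expect a list of points. In a relational database no such list exists: the points are the results of a join, and there may be polynomially more of them than there are stored tuples. For example, joining a table of purchases with itself produces every pair of items bought together. *Relational algorithms* avoid this blow-up by working on the tables directly.

A large join may need many centers to be summarized well, so the dependence on $k$ matters. Esmailpour and Sintos [15] recently obtained $\tilde O(kN)$ time for $k$-center, $k$-median and $k$-means on acyclic joins. They asked whether this is optimal, and whether $\tilde O(N)$ time is possible.

In this paper, we show that $\tilde O(kN)$ is not optimal for any acyclic join. We also give evidence that $\tilde O(N)$ is out of reach, even for algebraic algorithms that open extra centers.

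### 1.1 Notation and problem definition

**Join queries.** Let $q=R_1\Join\dots\Join R_m$ be a join over real-valued attributes $\mathbf A=\{A_1,\dots,A_d\}$, with at most $N$ tuples per relation. Its set of results is $P\subset\mathbb R^d$, so $|P|\le N^m$. The query is *acyclic* if its relations can be arranged in a *join tree*, in which the relations containing any given attribute are connected. It is a *chain* if this tree can be a path. Until Section 7, $q$ is acyclic.

We treat $m$, $d$, $\varepsilon$ and $\delta$ as constants, and $\tilde O$ hides powers of $\log N$. "With high probability" (w.h.p.) means probability at least $1-N^{-c}$ for any desired constant $c$. We use the real RAM with the floor function. On $O(\log N)$-bit integer inputs, a word RAM suffices.

**Clustering.** Let $\phi(p,S)$ be the Euclidean distance from $p$ to a set $S$. Define
$$\mathrm{cost}_\infty(P,S)=\max_{p\in P}\phi(p,S),\qquad \mathrm{cost}_z(P,S)=\sum_{p\in P}\phi(p,S)^z\quad(z=1,2).$$
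For a weighted set, each term of the sum is multiplied by its weight.

**Definition 1.1.** Given $q$, the database and $k\le N^m$, relational $k$-center ($z=\infty$), $k$-median ($z=1$) and $k$-means ($z=2$) ask for a set $S\subseteq P$ of at most $k$ points minimizing $\mathrm{cost}_z(P,S)$. The minimum is denoted $\mathrm{opt}_z$.

As in [15], the last step runs an ordinary $\gamma$-approximation algorithm, which chooses centers among its weighted input points. Its time on $y$ points is $T_\gamma(y)$.

### 1.2 Related work

Relational $k$-means was approximated by Curtin et al. [10] and by Moseley et al. [21]. Algorithms with leading term $k^2N$ followed for $k$-center [2] and for $k$-median and $k$-means [14]. The closest work is [15], whose bound $\tilde O(kN)$ is the best we know of.

Our approach relates clustering to output-sensitive evaluation of acyclic join-project queries. Deep et al. [11] improved the $O(N\cdot\mathrm{OUT})$ bound of Yannakakis [26]. Hu [19] obtained $O(N\cdot\mathrm{OUT}^{1-1/w}+\mathrm{OUT})$, where the width $w$ grows with the query. Hu [18] obtained the query-independent exponent $5/6$ assuming quadratic-time matrix multiplication. Bringmann, Fischer and Wang [9] study the listing of projected trees. For two relations the problem is sparse matrix multiplication [1]. These works do not consider clustering.

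Several of our tools are adapted from earlier ones.

- Section 4.1 extends the densification method of Abboud et al. [1] from matrices to join trees, using Pagh's additive hashing [23].
- Section 4.2 uses witness isolation [24], subsampling at all vectors of rates [12], and a recursive form of priority and precision sampling [13, 8].
- The coreset of Section 6 is the quadtree construction of Frahling and Sohler [17]. Our task is to build it on a join.
- The reduction from cycle detection in Section 7 uses the graphs of Alon, Moitra and Sudakov [5].

### 1.3 Our results

| Problem | Method | Approximation | Running time |
|---|---|---|---|
| $k$-center | [15] | $(1+\varepsilon)\gamma$ | $\tilde O(Nk)$ |
| | Theorem 5.2 | $(1+\varepsilon)\gamma$ | $\tilde O(Nk^{2/3+\delta})$ |
| $k$-median | [15] | $(2+\varepsilon)\gamma$ | $\tilde O(Nk)$ |
| | Theorem 6.5 | $(\sqrt2+\varepsilon)\gamma$ | $\tilde O(Nk^{2/3+\delta})$ |
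| $k$-means | [15] | $(4+\varepsilon)\gamma$ | $\tilde O(Nk)$ |
| | Theorem 6.5 | $(2+\varepsilon)\gamma$ | $\tilde O(Nk^{2/3+\delta})$ |

**Table 1.** Acyclic joins with $k\le N^{3/2}$. Every row has the additional term $T_\gamma(\tilde O(k))$. Lemma 2.2 gives our bounds for larger $k$.

- In Section 4 we list the nonempty cells of a grid. We then show that listing alone suffices to estimate the weights of heavy cells, even when there are far too many nonempty cells to list.
- In Sections 5 and 6 we obtain the algorithms of Table 1.
- In Section 7 we prove that clustering and listing are equivalent. We lower the exponent to $1/2$ for chains and to $1/3$ for two relations, and we show a matching barrier for chains. We also handle projections under set semantics, which the $k$-median and $k$-means algorithms of [15] do not cover.

The improvements are asymptotic. They rely on fast matrix multiplication, and our power of $\log N$ depends on $d$.

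## 2 Preliminaries

**Filters.** A *filter* allows a subset of the values of each attribute. Deleting the tuples that violate it gives another instance of the same query. All our oracles therefore apply to filtered joins.

**Lemma 2.1 ([26]).** In $\tilde O(N)$ time one can find all tuples that take part in some result of a filtered acyclic join.

We first delete all tuples that take part in no result. Each attribute then has at most $N$ values. Let $U$ be the least power of two with $U\ge N$.

**Cells.** A *labeling* $\lambda$ gives a label $\lambda_i(v)$ to each value $v$ of each attribute $A_i$. A *cell* is a $d$-tuple of labels, and $p$ lies in the cell $\lambda(p)=(\lambda_1(p_1),\dots,\lambda_d(p_d))$. Let $P_x$ be the set of results in cell $x$, and let $w(x)=|P_x|$ be its *weight*. Thus $\lambda(P)$ is the set of nonempty cells. The grid $\mathcal G(\Delta)$ is the labeling $v\mapsto\lfloor dv/\Delta\rfloor$. Its cells are cubes of diameter at most $\Delta$.

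**Matrix multiplication.** Let $\mathsf{MM}(a,n,b)\ge an+nb+ab$ be the time to multiply Boolean matrices of sizes $a\times n$ and $n\times b$. Let $\omega(\cdot,\cdot,\cdot)$ be the rectangular matrix multiplication exponent in characteristic zero. It is symmetric, homogeneous and convex. We use three known bounds:

- $\omega(1,1,1)\le9/4$ [22];
- $\omega(1,\frac12,1)=2$ [25];
- $\omega(1,c,1)-c\to1$ as $c\to\infty$ [20]. Hence for each $\delta>0$ there is a $C$ with $\mathsf{MM}(a,n,a)=O(na^{1+\delta}+a^C)$.

Our running times are expressed through
$$\mathsf M(N,K)=\max\{\mathsf{MM}(a,N,b): a,b\le K^{2/3},\ ab\le K\}.$$
Clearly $\mathsf M(N,K)=\Omega(NK^{2/3}+K)$. Cutting matrices into blocks shows that $\mathsf M(N,\tilde O(K))=\tilde O(\mathsf M(N,K))$. The next lemma is proved in Appendix A.

**Lemma 2.2.** For every $\delta>0$, $\mathsf M(N,K)$ is

1. $O(NK^{2/3+\delta})$ if $K\le N^{3/2}$;
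2. $O((NK^{3/4}+KN^{1/4})K^\delta)$ for all $K$;
3. $O(K^{1+\delta})$ if $K\ge N^6$.

The recent preprints [22, 25] affect only the numerical exponents. With the earlier bound $\omega(1,\frac12,1)<2.043$ [3], the same proof gives $O(NK^{0.696})$ in part 1.

## 3 Overview

**Previous methods.** The algorithms of [15] explore $\tilde O(k)$ nodes of a geometric tree. Each node costs one pass over the database, so the total is about $kN$.

**Our approach.** We process all cells of a grid together. At the scale of the optimal $k$-center radius, only $O(k)$ cells are nonempty. We hash them into tables with $O(k)$ entries, and compute each table as a matrix product across a cut of the join tree. No single cut is good for all cells. However, every cell has a cut at which both sides of the table have length $O(k^{2/3})$.

For $k$-median and $k$-means we need finer grids, where the number of nonempty cells is not bounded in terms of $k$. Only the heavy cells matter, and subsampling attribute values empties most of the light ones. The difficulty is that results sharing a value survive or disappear together, so the number of survivors is a poor estimate of the weight. We correct for this dependence one attribute at a time.

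## 4 Relational oracles

Proofs omitted from this section are in Appendix A.

### 4.1 Listing the nonempty cells

The oracle $\mathsf{Cells}(\lambda,K)$ returns $\lambda(P)$ if $|\lambda(P)|\le K$, and reports *overflow* otherwise.

**Candidates.** Rename the labels as strings of $\log U$ bits, and reveal the $d\log U$ bits of a cell one at a time. Initially there is one cell, which we test by Lemma 2.1. Each new bit splits every cell in two. The number of nonempty cells never decreases, so we report overflow once it exceeds $K$. It remains to solve $O(\log N)$ instances of the following problem.

> **Candidate problem.** Given a set of cells $H\supseteq\lambda(P)$ with $|H|\le2K$, find its nonempty members.

**Separators.** For a tuple $t$ of a relation $R$, let $P[t]$ be the set of results extending $t$. Consider a partition $(X_0,X_1,X_2)$ of $\mathbf A$, whose parts may be empty. We say that $R$ *separates* it if every $P[t]$ is the Cartesian product of its projections on the three parts. Merging two parts preserves this property.

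**Lemma 4.1.** There is a rooted binary tree $\mathcal J$ whose leaves are the attributes, with the following property. Let $\mathbf A_v$ be the set of leaves below $v$. For every node $v$ with children $v',v''$, some relation separates $(\mathbf A\setminus\mathbf A_v,\mathbf A_{v'},\mathbf A_{v''})$.

**Tables.** Fix a separated partition, moduli $M_1,M_2\ge1$, and a set $\Pi$ of label tuples on $X_0$. For $j=1,2$, give each label of each attribute in $X_j$ an independent uniform value in $\mathbb Z_{M_j}$. Let $h_j(x)$ be the sum of these values over the labels of $x$ in $X_j$. Two cells that differ on $X_j$ collide under $h_j$ with probability $1/M_j$, independently for $j=1,2$. The *table* is the set
$$\{(x|_{X_0},h_1(x),h_2(x)) : x\in\lambda(P),\ x|_{X_0}\in\Pi\}.$$

**Lemma 4.2.** The table can be computed in $\tilde O(\mathsf{MM}(|\Pi|M_1,N,M_2))$ time.

**Algorithm.** Let $\theta=\lceil|H|^{1/3}\rceil$. The *pattern* of $x\in H$ at a node $v$ of $\mathcal J$ is its restriction to $\mathbf A\setminus\mathbf A_v$. Let $\deg_v(x)$ be the number of members of $H$ with this pattern. At the root, $\deg_v(x)=|H|\ge\theta$.

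For each $x$, choose a deepest node $v$ with $\deg_v(x)\ge\theta$. Then choose $g\in\{\theta,2\theta,4\theta,\dots\}$ with $g\le\deg_v(x)<2g$. This divides $H$ into $O(\log N)$ groups $(v,g)$. The set $\Pi$ of patterns of a group satisfies $|\Pi|\le\theta^3/g\le\theta^2$. We treat each group as follows.

1. *The node $v$ is a leaf.* For each pattern, filter the other attributes to that pattern and apply Lemma 2.1. This gives exactly the labels that complete the pattern to a nonempty cell.
2. *The node $v$ is internal and $g\le\theta^2$.* Compute the table for $(\mathbf A\setminus\mathbf A_v,\emptyset,\mathbf A_v)$ with $M_1=1$ and $M_2=4g$.
3. *The node $v$ is internal and $g>\theta^2$.* Compute the table for $(\mathbf A\setminus\mathbf A_v,\mathbf A_{v'},\mathbf A_{v''})$ with $M_1=8\theta$ and $M_2=8g/\theta$.

In cases 2 and 3 we compute $O(\log N)$ independent tables. We declare $x$ nonempty if its triple occurs in all of them.

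**Analysis.** A nonempty cell is always declared nonempty. Since $\lambda(P)\subseteq H$, the triple of an empty cell $x$ occurs only if another $y\in H$ with the same pattern collides with it. In case 2 this has probability at most $2g/(4g)=1/2$.

In case 3, both children of $v$ have degree below $\theta$. So fewer than $\theta$ such cells $y$ differ from $x$ only on $\mathbf A_{v'}$, and fewer than $\theta$ differ only on $\mathbf A_{v''}$. Fewer than $2g$ differ on both. The collision probability is at most
$$\frac{\theta}{M_1}+\frac{\theta}{M_2}+\frac{2g}{M_1M_2}\le\frac18+\frac18+\frac1{32}<\frac12 .$$
Thus all answers are correct w.h.p.

Case 1 takes $\tilde O(N\theta^2)$ time. In cases 2 and 3, using $\theta\le g\le\theta^3$, both $|\Pi|M_1$ and $M_2$ are at most $8\theta^2$. Their product is at most $64\theta^3$. Lemma 4.2 now gives the following.

**Theorem 4.3.** For every acyclic join, $\mathsf{Cells}(\lambda,K)$ can be answered correctly w.h.p. in $\tilde O(\mathsf M(N,K))$ time.

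### 4.2 Estimating the weights of heavy cells

From now on we access $P$ only through $\mathsf{Cells}$ and the lists of attribute values. Call a procedure *$K$-cheap* if it takes $\tilde O(N+K)$ time plus $\tilde O(1)$ calls to $\mathsf{Cells}$ on filtered joins, each with bound $\tilde O(K)$. By Theorem 4.3, such a procedure runs in $\tilde O(\mathsf M(N,K))$ time.

**Lemma 4.4.** For every integer $b=\tilde O(1)$ there is a $K$-cheap procedure $\mathsf{Few}(\lambda,K,b)$ that returns $\tilde O(K)$ join results. If $|\lambda(P)|\le K$, then w.h.p. they include every result in every cell of weight at most $b$.

**The estimator.** Fix $\eta\in(0,1/2]$ with $1/\eta=\tilde O(1)$. For a large constant $c$, set
$$\zeta=\frac{\eta}{8d},\qquad a_j=(1+2\zeta)^{d+1-j},\qquad B=\lceil c\,\zeta^{-2}\log N\rceil.$$
Note that $a_1\le e^{\eta/4}$. Give each value $v$ of each attribute $A_j$ an independent *priority* $u_j(v)$, uniform in $\{1/U,2/U,\dots,1\}$. Put $u(p)=\prod_ju_j(p_j)$ and
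$$f_s(y,u)=\begin{cases}\max\{y,s\}&\text{if }y\ge su,\\0&\text{otherwise.}\end{cases}$$

We define $Z_j(E,\tau)$ for a set $E$ of tuples over $A_j,\dots,A_d$ and a scale $\tau>0$. For $j=d+1$ we have $|E|\le1$. Let $Z_{d+1}(E,\tau)$ be $|E|$ if $\tau\le1$, and $0$ otherwise.

For $j\le d$, let $E_v$ be the set of tuples of $E$ that start with $v$, with that entry removed. Set $s=\tau/B$ and
$$Y=\sum_v f_s\big(Z_{j+1}(E_v,\,s\,u_j(v)),\ u_j(v)\big),\qquad Z_j(E,\tau)=\begin{cases}Y&\text{if }Y\ge\tau/2,\\0&\text{otherwise.}\end{cases}$$
Empty sets contribute $0$, so for an explicit set $E$ this takes $\tilde O(|E|)$ time to evaluate.

**Lemma 4.5.** Fix $E\subseteq P$ and $\tau>0$.

1. W.h.p., $Z_1(E,\tau)\le a_1|E|$, and if $|E|\ge\tau$ then also $Z_1(E,\tau)\ge|E|/a_1$.
2. For all priorities and all $E'\subseteq E$, we have $Z_1(E',\tau)\le Z_1(E,\tau)$. Equality holds if $E'$ contains every $p\in E$ with $u(p)\le B^d/\tau$.

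Call a nonempty cell $x$ *$K$-heavy* if
$$\sum_y\min\{1,\,w(y)/w(x)\}\le K,$$
where $y$ ranges over all cells. If $|\lambda(P)|\le K$, every nonempty cell is $K$-heavy.

**Algorithm.** Let $\Gamma=(1+\log U)^d$, $\beta=2^{d+1}B^d$ and $b=4\Gamma\beta$. One round does the following.

- Draw fresh priorities.
- For each of the $\Gamma$ vectors $r\in\{1,\frac12,\frac14,\dots,\frac1U\}^d$, call $\mathsf{Few}(\lambda,bK,b)$ on the filtered join $P^r=\{p\in P: u_j(p_j)\le r_j\text{ for all }j\}$. Let $F$ be the union of the outputs.
- For each cell $x$ meeting $F$, compute $Z_1(F\cap P_x,\tau)/a_1$ for every power of two $\tau\in[1,N^m]$.

We run $O(\log N)$ rounds. Let $\hat w(x)$ be the largest number computed for $x$, or $0$ if $x$ was never seen. For each cell seen, we keep one of its results as a *witness* $p_x$.

**Analysis.** Apply Lemma 4.5 to all sets $P_x$ and all scales in every round. W.h.p. its first part holds throughout, and then $\hat w(x)\le w(x)$ for all $x$.

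Let $x$ be $K$-heavy, and call $r$ *relevant* if $\prod_jr_j\le\beta/w(x)$. Each result lies in $P^r$ with probability $\prod_jr_j$. So for relevant $r$,
$$\mathbb E|P^r\cap P_x|\le\beta,\qquad \mathbb E|\lambda(P^r)|\le\sum_y\min\Big\{1,\frac{\beta w(y)}{w(x)}\Big\}\le\beta K.$$
By Markov's inequality and a union bound, with probability at least $1/2$ these two quantities are at most $b$ and $bK$ for all relevant $r$. W.h.p. this happens in some round. In that round, $F$ contains $P^r\cap P_x$ for every relevant $r$.

Let $\tau$ be the power of two in $(w(x)/2,w(x)]$. If $p\in P_x$ has $u(p)\le B^d/\tau$, then rounding its priorities up to powers of two gives a relevant vector. Hence $p\in F$. Lemma 4.5 yields $\hat w(x)\ge w(x)/a_1^2\ge(1-\eta)w(x)$.

**Theorem 4.6.** There is a $K$-cheap procedure $\mathsf{Heavy}(\lambda,K,\eta)$ that returns estimates $\hat w$, and a witness for each cell with $\hat w(x)>0$. W.h.p., $\hat w(x)\le w(x)$ for every cell, and $\hat w(x)\ge(1-\eta)w(x)$ for every $K$-heavy cell.

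## 5 $k$-Center Clustering

We first call $\mathsf{Cells}$ with the identity labeling and bound $k$. If it returns $P$, then $P$ is optimal for all three objectives. So assume $|P|>k$, and let $r^*=\mathrm{opt}_\infty>0$.

**Algorithm.** Sort the at most $dN$ distinct values in the database. Let $\Psi$ consist of the numbers $2^jg$, where $g$ is a gap between consecutive values and $0\le j\le\lceil\log(d^2N)\rceil$.

Say that $r\in\Psi$ *passes* if $\mathcal G(\varepsilon r/2)$ has at most $K_0=k(4d/\varepsilon+2)^d$ nonempty cells. One call to $\mathsf{Cells}$ decides this. By binary search, find a passing $r$ whose predecessor in $\Psi$ fails or does not exist. Set $\Delta_0=\varepsilon r/2$, and let $W$ be the set of witnesses returned by $\mathsf{Heavy}(\mathcal G(\Delta_0),K_0,1/2)$. Run the $\gamma$-approximation algorithm on $W$.

**Analysis.**

**Lemma 5.1.** The search is $k$-cheap, and w.h.p. it finds $\Delta_0\le\varepsilon r^*$ such that $\mathcal G(\Delta_0)$ has at most $K_0$ nonempty cells.

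*Proof.* The number $r^*$ is the distance between two results. Their largest coordinate difference lies in $[r^*/d,r^*]$ and is a sum of fewer than $dN$ gaps. So some gap lies in $[r^*/(d^2N),r^*]$, and $\Psi$ meets $[r^*,2r^*)$.

A ball of radius $r$ meets at most $(4d/\varepsilon+2)^d$ cells of $\mathcal G(\varepsilon r/2)$. Hence every $r\ge r^*$ passes, including the largest member of $\Psi$. The binary search maintains a passing upper end and a failing (or absent) lower end. The final predecessor is therefore absent or below $r^*$, which gives $r\le2r^*$. ∎

All nonempty cells are $K_0$-heavy, so every result is within $\varepsilon r^*$ of $W$. Moving each optimal center to the witness of its cell gives a solution for $W$ of cost at most $(1+\varepsilon)r^*$. The returned centers thus have cost at most $\gamma(1+\varepsilon)r^*+\varepsilon r^*$ on $P$. Rescaling $\varepsilon$ gives the main result of this section.

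**Theorem 5.2.** For every acyclic join, a $(1+\varepsilon)\gamma$-approximation for relational $k$-center can be computed w.h.p. in $\tilde O(\mathsf M(N,k))+T_\gamma(O(k))$ time.

With the algorithm of Feder and Greene [16], this is a $(2+\varepsilon)$-approximation in total time $\tilde O(Nk^{2/3+\delta})$ for $k\le N^{3/2}$.

## 6 $k$-Median and $k$-Means Clustering

**High level idea.** Fix $z\in\{1,2\}$. We refine the grid of Section 5, splitting a cell whenever collapsing it to one point would be too costly. The unsplit cells are light. This guarantees that every cell we need at the next level is heavy in the sense of Theorem 4.6.

**Algorithm.** Compute $\Delta_0$ by Lemma 5.1. The cells of *level* $i$ are those of $\mathcal G(\Delta_i)$, where $\Delta_i=\Delta_0/2^i$. Set
$$\Lambda=\lceil3m\log N\rceil,\qquad \eta=c_0/\Lambda,\qquad K_1=c_1k\Lambda/\eta.$$
Here $c_0$ is a small constant and $c_1$ a large one, both depending only on $d$ and $\varepsilon$.

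We try the guesses $G=\Delta_0^z,2\Delta_0^z,4\Delta_0^z,\dots$ for $\mathrm{opt}_z$ in turn. For each guess, define thresholds
$$\tau_i=\frac{\eta G}{k\Delta_i^z},$$
and grow a forest whose roots are the nonempty cells of level $0$. For $i=0,1,\dots,\Lambda$:

- Call $\mathsf{Heavy}(\mathcal G(\Delta_i),K_1/\eta,\eta)$.
- Split each level-$i$ node $x$ with $\hat w(x)\ge\tau_i$ into its $2^d$ subcells.
- Abandon the guess if the forest has more than $K_1$ nodes.

No node of level $\Lambda$ is split, since $\tau_\Lambda\ge\eta2^\Lambda/k>N^m$ for large $N$. We keep the first forest that is not abandoned. The coreset $W\subseteq P$ consists of the witnesses $p_x$ of its leaves with $\hat w(x)>0$, weighted by $\hat w(x)$. Thus $|W|\le K_1=O(k\log^2N)$. We run the $\gamma$-approximation algorithm on $W$.

**Analysis.** Assume that all oracle calls succeed. The next four lemmas are proved in Appendix B.

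**Lemma 6.1.** Every processed node $x$ of level $i$ satisfies $0\le w(x)-\hat w(x)\le\eta\max\{w(x),\tau_i\}$. For a root the difference is at most $\eta w(x)$. If $x$ is not split, then $w(x)<2\tau_i$.

**Lemma 6.2.** Only $O(\log N)$ guesses are tried, and the last satisfies $G\le2\,\mathrm{opt}_z$.

**Lemma 6.3.** For every finite weighted set $X$ and every set $S$ of at most $k$ points in $\mathbb R^d$, there is a set $S'\subseteq X$ of at most $k$ points with $\mathrm{cost}_z(X,S')\le2^{z/2}\,\mathrm{cost}_z(X,S)$.

**Lemma 6.4.** For every nonempty set $S$ of at most $k$ points in $\mathbb R^d$,
$$|\mathrm{cost}_z(W,S)-\mathrm{cost}_z(P,S)|\le4\varepsilon\,\mathrm{cost}_z(P,S).$$

By Lemma 6.2, the construction is $k$-cheap. Let $S$ be the returned set and $S^*$ an optimal solution for $P$. For $\varepsilon<1/4$, Lemmas 6.3 and 6.4 give
$$\mathrm{cost}_z(P,S)\le\frac{\mathrm{cost}_z(W,S)}{1-4\varepsilon}\le\frac{2^{z/2}\gamma\,\mathrm{cost}_z(W,S^*)}{1-4\varepsilon}\le2^{z/2}\gamma\,\frac{1+4\varepsilon}{1-4\varepsilon}\,\mathrm{opt}_z .$$
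Rescaling $\varepsilon$, we obtain our main theorem.

**Theorem 6.5.** For every acyclic join, a $(\sqrt2+\varepsilon)\gamma$-approximation for relational $k$-median and a $(2+\varepsilon)\gamma$-approximation for relational $k$-means can be computed w.h.p. in
$$\tilde O(\mathsf M(N,k))+T_\gamma(O(k\log^2N))$$
time. For $k\le N^{3/2}$, the first term is $\tilde O(Nk^{2/3+\delta})$ for every $\delta>0$.

## 7 Extensions

The proofs for this section are in Appendix C.

**Generality.** Sections 4.2–6 use $\mathsf{Cells}$ as a black box. Nothing is lost by doing so.

**Theorem 7.1.** Fix a join query and one of the three objectives. Apart from the final call on $\tilde O(k)$ explicit points, constant-factor clustering is $k$-cheap. Conversely, $\mathsf{Cells}(\lambda,K)$ can be answered in $\tilde O(N+K)$ time plus $\tilde O(1)$ calls to any constant-factor clustering algorithm for the same query with $k=2K$.

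**Special joins.** Any faster algorithm for $\mathsf{Cells}$ therefore speeds up all three problems.

**Theorem 7.2.** In Theorems 5.2 and 6.5, the term $\mathsf M(N,k)$ can be replaced by

1. $Nk^{1/2+\delta}+k^{C}$ for chain joins, where $C$ depends only on $\delta$;
2. $(N+k)k^{1/3+\delta}$ for joins of two relations.

**A barrier at exponent $1/2$.** The *directed cycle hypothesis* [7] states that for every $\varepsilon_0>0$ there is an $\ell$ such that directed $\ell$-cycles in $M$-edge graphs cannot be detected in randomized time $O(M^{2-\varepsilon_0})$. Other fine-grained hypotheses have recently been refuted [4], so we state our result as a reduction. Let
$$q_\ell=R_1(A_0,A_1)\Join\dots\Join R_\ell(A_{\ell-1},A_\ell).$$

**Theorem 7.3.** For every $\delta\in(0,1/2)$ there is a $\xi>0$ such that the following holds for every $C\ge2$ and every $z\in\{1,2,\infty\}$. Suppose that for every $\ell$, some randomized word-RAM algorithm for $q_\ell$ runs in $O(Nk^{1/2-\delta}+k^C)$ time and, with probability at least $2/3$, returns at most $k^{1+\xi}$ points of $\mathbb R^{\ell+1}$ with cost $O(\mathrm{opt}_z)$. Then the directed cycle hypothesis is false.

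Under the hypothesis, the exponent in Theorem 7.2(1) is optimal for the class of chain joins. In particular, $\tilde O(N+k)$ time for all acyclic joins is impossible, even with $\tilde O(k)$ centers placed anywhere.

**Projections.** Theorems 5.2 and 6.5 also hold when the points are the projection of the join on an attribute set $X$, with duplicates removed. Give the attributes outside $X$ a constant label and never filter them. Then Theorem 4.3 implements $\mathsf{Cells}$ for the projected set, and Sections 4.2–6 apply to the attributes in $X$.

**Cyclic queries.** Materializing the bags of a decomposition of fractional hypertree width $\mathsf{fhw}$ gives an acyclic join, as in [15, Section 7]. So Theorems 5.2 and 6.5 hold for every join query with $N^{\mathsf{fhw}}$ in place of $N$.

## 8 Future work

Under the directed cycle hypothesis, the best exponent of $k$ that works for all acyclic joins lies between $1/2$ and $2/3$. We do not determine it. By Theorem 7.1, this is now a question about listing alone. It would also be useful to handle categorical attributes within the same time bound.

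## A Missing proofs from Sections 2 and 4

**Proof of Lemma 2.2.** By padding, assume $a=K^s$ and $b=K^{1-s}$ with $s\in[\frac13,\frac23]$.

For part 1, cut the inner dimension into $O(N/K^{2/3})$ blocks of length $K^{2/3}$. The convex function $s\mapsto\omega(s,\frac23,1-s)$ equals $\frac23\omega(1,\frac12,1)=\frac43$ at both ends of the interval. So each block costs $O(K^{4/3+\delta})$. Padding to a finite net of values of $s$ makes this bound uniform.

For part 2, use square blocks of side $n=\min\{N,K^{1/3}\}$. The total cost is $O((NK/n^3)\,n^{9/4+\delta})$.

For part 3, cut the output into $O(K^{1/3})$ squares of side $K^{1/3}$. Since $N\le K^{1/6}$, each costs $O(K^{2/3+\delta})$. ∎

**Proof of Lemma 4.1.** Root the join tree, and attach each attribute as a new leaf below one relation containing it. Replace each relation having more than two children by a binary tree of copies of itself. Delete the subtrees without attribute leaves, and contract the nodes with one child. This is $\mathcal J$.

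An internal node $v$ is a copy of some relation $R$. Consider the components of the join tree after removing $R$. Each attribute outside $R$ occurs in exactly one component, and a tuple $t\in R$ fixes the attributes of $R$. Hence $P[t]$ is a product over the components. By construction, the leaves attached within one component all lie in the same part of $(\mathbf A\setminus\mathbf A_v,\mathbf A_{v'},\mathbf A_{v''})$. So $R$ separates this partition. ∎

**Proof of Lemma 4.2.** Let $R$ be the separating relation. Define Boolean matrices $F_1,F_2$ with inner index $t\in R$.

- $F_1[(\pi,c),t]=1$ if $P[t]$ has a result with labels $\pi$ on $X_0$ and a result with $h_1$-value $c$.
- $F_2[t,c']=1$ if $P[t]$ has a result with $h_2$-value $c'$.

Since $P[t]$ is a product, these conditions hold separately exactly when a single result in $P[t]$ meets all three. So $F_1F_2$ is the indicator matrix of the table.

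For each $\pi\in\Pi$, one application of Lemma 2.1 finds the tuples $t$ compatible with $\pi$. It remains to find the $h_j$-values taken on each $P[t]$.

Root the join tree at $R$, and assign each attribute of $X_j$ to one relation containing it. For a tuple $t$ of any relation, consider its extensions to the subtree below it. Let $\Sigma(t)\subseteq\mathbb Z_{M_j}$ be the set of their hash sums over the attributes assigned within that subtree. Then $\Sigma(t)$ is the sumset of the contribution of $t$ and one set per child relation, namely the union of $\Sigma(t')$ over the child tuples $t'$ that join with $t$.

We compute these unions once per join key, in $\tilde O(NM_j)$ total time. Each sumset takes $\tilde O(M_j)$ time by fast convolution. Both matrices are thus built in time near-linear in their sizes. ∎

**Proof of Lemma 4.4.** Give each value of each attribute an independent uniform color in $\{1,\dots,2b\}$, and append it to the label. Call the new labeling $\lambda'$. Number the values of each attribute with $\log U$ bits. For each attribute and each bit position, append that bit to $\lambda'$ and call $\mathsf{Cells}$ with bound $2(2b)^dK$. If some call overflows, discard this coloring. No call overflows when $|\lambda(P)|\le K$.

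A $\lambda'$-cell contains exactly one result if and only if, in every call, exactly one of its two halves is nonempty. In that case the bits spell out the result, and we output it.

Two distinct results receive the same colors with probability at most $1/(2b)$. So a result in a $\lambda$-cell of weight at most $b$ is alone in its $\lambda'$-cell with probability at least $1/2$. Repeating with $O(\log N)$ colorings finds all such results w.h.p. ∎

**Proof of Lemma 4.5.** We begin with part 2. The function $f_s(\cdot,u)$ and the final thresholding are nondecreasing and map $0$ to $0$. Monotonicity in $E$ follows by induction. A tuple $p$ reaches the bottom of the recursion with scale $\tau u(p)/B^d$. If this exceeds $1$, then $p$ contributes $0$, exactly as if it were absent. This proves the equality.

For part 1, consider a recursive call $Z_j(E,\tau)$ with $j\le d$ and $E\neq\emptyset$. Its scale depends only on the priorities of earlier attributes, so condition on them. Put $a=a_{j+1}$ and
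$$\mu^\pm=a^{\pm1}|E|,\qquad Y^\pm=\sum_vf_s\big(a^{\pm1}|E_v|,\,u_j(v)\big).$$
The terms of $Y^\pm$ are independent. Each is either constant or takes values in $\{0,s\}$. Also $\mathbb Ef_s(y,u)\in[y-s/U,\,y]$, and there are at most $U$ terms. Hence $|\mathbb EY^\pm-\mu^\pm|\le s$. Since $s=\tau/B$, a Chernoff bound gives
$$|Y^\pm-\mu^\pm|\le\zeta\max\{\mu^\pm,\tau/4\}\tag{1}$$
except with probability $e^{-\Omega(\zeta^2B)}$. There are at most $dN^m$ such calls, so w.h.p. (1) holds in all of them.

Assuming this, we show by downward induction on $j$ that every call satisfies $Z_j\le a_j|E|$, and also $Z_j\ge|E|/a_j$ if $|E|\ge\tau$. This is immediate for $j=d+1$.

For $j\le d$, the induction hypothesis gives $Y\le Y^+$. It also gives $Y\ge Y^-$: a term of $Y^-$ is nonzero only if $|E_v|\ge s\,u_j(v)$, and then the lower bound applies to the call on $E_v$.

If $Z_j\ne0$, then $Y^+\ge\tau/2$. By (1) this forces $\mu^+\ge\tau/4$, so $Z_j\le(1+\zeta)a|E|\le a_j|E|$.

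If $|E|\ge\tau$, then $\mu^-\ge\tau/4$. So $Y\ge(1-\zeta)|E|/a\ge|E|/a_j\ge\tau/2$, and $Z_j=Y$. ∎

## B Missing proofs from Section 6

**Proof of Lemma 6.1.** We use induction on $i$. There are at most $K_0\le K_1/\eta$ roots, so they are all $(K_1/\eta)$-heavy and Theorem 4.6 applies.

Let $i\ge1$. If $w(x)<\eta\tau_i$, the error bound follows from $0\le\hat w(x)\le w(x)$. Suppose $w(x)\ge\eta\tau_i$. Every nonempty level-$i$ cell is either a node or lies inside an unsplit node of some level $j<i$. Such an unsplit node has weight below $2\tau_j\le\tau_i\le w(x)/\eta$.

So in the sum $\sum_y\min\{1,w(y)/w(x)\}$, each level-$i$ node accounts for at most $1$, and each earlier unsplit node for at most $1/\eta$. The forest has at most $K_1$ nodes. Hence $x$ is $(K_1/\eta)$-heavy, and its error is at most $\eta w(x)$.

Finally, if $w(x)\ge2\tau_i$, then $\hat w(x)\ge(1-\eta)w(x)\ge\tau_i$, so $x$ is split. ∎

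**Proof of Lemma 6.2.** Suppose $G\ge\mathrm{opt}_z$. Only $O(k)$ cells of level $i$ are within distance $\Delta_i$ of an optimal center. Any other split cell of that level contributes at least $\tau_i\Delta_i^z=\eta G/k$ to $\mathrm{opt}_z$, so there are at most $k/\eta$ of them. The forest thus has at most $K_0+2^d\Lambda\,(O(k)+k/\eta)\le K_1$ nodes, and the guess is not abandoned.

The first guess satisfies $\Delta_0^z\le(r^*)^z\le\mathrm{opt}_z$. So the last guess is at most $2\,\mathrm{opt}_z$. After $O(\log N)$ doublings we have $\tau_0>N^m$, and then nothing is split. ∎

**Proof of Lemma 6.3.** It suffices to treat one cluster $X$, with weights $w_x$. Place the origin at a point of $\mathbb R^d$ that minimizes its cost. If the origin is in $X$, we are done. Otherwise the gradient of the cost vanishes there, so $\sum_xw_x\,x/\|x\|^{2-z}=0$.

Let $y\in X$ be closest to the origin. For all $x\in X$,
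$$\|x-y\|^2\le2\|x\|^2-2\langle x,y\rangle .$$
The inequality $\sqrt A\le(A+b^2)/(2b)$ with $b=\sqrt2\|x\|$ then gives
$$\|x-y\|\le\sqrt2\,\|x\|-\frac{\langle x,y\rangle}{\sqrt2\,\|x\|}.$$
Take the weighted sum of the first inequality if $z=2$, and of the second if $z=1$. In both cases the inner products cancel. ∎

**Proof of Lemma 6.4.** Hidden constants in this proof depend only on $d$ and $\varepsilon$. The leaves partition $P$. So it suffices to bound the sum, over all leaves $x$, of
$$e(x)=\big|\hat w(x)\,\phi(p_x,S)^z-\mathrm{cost}_z(P_x,S)\big|,$$
where the first term is $0$ if $\hat w(x)=0$.

Call a level-$i$ cell *near* if its distance from $S$ is at most $\Delta_i/\varepsilon$. Each level has $O(k)$ near cells. For a leaf $x$ of level $i$, let $\bar x$ be its parent, or $x$ itself if it is a root. A cell serves as $\bar x$ for at most $2^d$ leaves.

Suppose $\bar x$ is near. Then all its points are within $4\Delta_i/\varepsilon$ of $S$. By Lemma 6.1,
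$$e(x)\le2\tau_i(4\Delta_i/\varepsilon)^z=O(\eta G/k).$$
There are $O(k\Lambda)$ such leaves, so they contribute $O(\eta\Lambda G)$. Lemmas 6.2 and 6.3 give $G\le2\,\mathrm{opt}_z\le4\,\mathrm{cost}_z(P,S)$.

Suppose $\bar x$ is not near, and let $a$ be the $z$-th power of its distance from $S$. Every point $p$ of $\bar x$ has $\phi(p,S)^z\in[a,(1+3\varepsilon)a]$. Therefore
$$e(x)\le3\varepsilon\,w(x)\,a+(w(x)-\hat w(x))\,a.$$
If $x$ is not a root, then $w(\bar x)\ge\tau_{i-1}\ge\tau_i/4$. So for roots and non-roots alike, Lemma 6.1 gives $w(x)-\hat w(x)\le4\eta\,w(\bar x)$. It follows that
$$e(x)\le3\varepsilon\,\mathrm{cost}_z(P_x,S)+4\eta\,\mathrm{cost}_z(P_{\bar x},S).$$
The cells of one level are disjoint, so these leaves contribute at most $(3\varepsilon+O(\eta\Lambda))\,\mathrm{cost}_z(P,S)$.

Since $\eta\Lambda=c_0$, a small enough $c_0$ proves the lemma. ∎

## C Missing proofs from Section 7

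**Proof of Theorem 7.1.** The first claim was shown in Sections 4.2–6. These need only $\mathsf{Cells}$ and, for each attribute, the values in one relation containing it.

For the converse, it suffices to find $\lambda(P)$ when $|\lambda(P)|\le2K$, by the bitwise refinement of Section 4.1. Regard the labels as integers below $U$, and let $L=N^{m+4}$. Replace the $j$-th value $v$ of $A_i$ by $L\lambda_i(v)+j$. This map is injective, so it preserves the join.

Results in the same cell are now within distance $dN$. Results in different cells are at least $L-N$ apart. With $k=2K$, the optimum is at most $N^m(dN)^2$. So for large $N$, every constant-factor solution has a center in each nonempty cell. The centers are join results, so their cells are exactly $\lambda(P)$. For a randomized algorithm, take the union over $O(\log N)$ runs. ∎

**Proof of Theorem 7.2.** In both cases we solve the candidate problem.

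*Chains.* Number the attributes in order of first appearance along the chain. The first relation $R$ containing $A_j$ separates
$$(\{A_1,\dots,A_{j-1}\},\ \{A_j\},\ \{A_{j+1},\dots,A_d\}).$$
Let $\theta=\lceil\sqrt{|H|}\rceil$, and let $\deg_j(x)$ count the members of $H$ that agree with $x$ on the first $j$ labels. Put $x$ in group $j$ for the largest $j\le d$ with $\deg_{j-1}(x)\ge\theta$. Then $\deg_j(x)\le\theta$. The set $\Pi$ of prefixes of length $j-1$ in group $j$ has at most $\theta$ elements.

Build the matrices $F_1,F_2$ of Lemma 4.2 with $M_1=1$ and $M_2=2\theta$, in $\tilde O(N\theta)$ time. For each label $\sigma$ of $A_j$ occurring in $H$, multiply them using only the $N_\sigma$ tuples of $R$ with that label. Entry $(\pi,c)$ of this product is $1$ exactly when some nonempty cell starts with $(\pi,\sigma)$ and has $h_2$-value $c$.

An empty candidate is accepted with probability at most $\theta/(2\theta)$, so $O(\log N)$ repetitions suffice. By [20], the products cost
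$$\sum_\sigma O(N_\sigma\theta^{1+\delta}+\theta^{C'})=O(N\theta^{1+\delta}+|H|\,\theta^{C'}),$$
where $C'$ depends only on $\delta$.

*Two relations.* The nonempty cells are the nonzero entries of a Boolean matrix product. Its rows are the label tuples on the attributes of $R_1$, its inner indices are the join keys, and its columns are the label tuples on the remaining attributes. The factors have $O(N)$ nonzero entries, and the product has at most $2K$.

Remove the keys that occur on only one side. Each remaining key accounts for at most $2K+1$ input entries, since its row and column counts multiply to at most $2K$. Group the keys into $O(1+N/K)$ batches with $O(K)$ input entries each.

By [1, Theorem 1.1], a Boolean product with $s$ nonzero entries in its input and output takes $O(s^{1+\mu/(1+\mu)+\delta})$ time, where $\omega(1,\mu,1)=1+2\mu$. Here $\mu=1/2$, so each batch costs $O(K^{4/3+\delta})$. ∎

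For Theorem 7.3 we need a bipartite form of the construction in [5]. We include its short proof.

**Lemma C.1.** For every $\delta\in(0,1/2)$ there are an integer $c$ and a number $\beta\in(0,1)$ with the following property. For every $n=c^h$, one can construct in $\tilde O(n^4)$ time a set $\mathcal E\subseteq[n]^2$ missing at most $2n^{2-\beta}$ pairs, and a partition of $\mathcal E$ into at most $n^{1+\delta}$ classes. Whenever $(a,b)$ and $(a',b')$ are distinct pairs in one class, $(a,b')\notin\mathcal E$.

*Proof.* Take $c\ge28^{1/\delta}$ and identify $[n]$ with $[c]^h$. Let $\nu$ be the mean of $\|a-b\|^2$ over all pairs, and let
$$\mathcal E=\{(a,b):\big|\|a-b\|^2-\nu\big|\le h\}.$$
By Hoeffding's inequality, at most $2n^2e^{-2h/c^4}$ pairs are missing. This equals $2n^{2-\beta}$ for $\beta=2/(c^4\ln c)$.

Group the pairs of $\mathcal E$ by the vector $a+b$. There are at most $2^hn$ groups. For two pairs in one group, the parallelogram law gives
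$$\|a-b'\|^2=\tfrac12\|a-b\|^2+\tfrac12\|a'-b'\|^2-\|a-a'\|^2 .$$
So $(a,b')\in\mathcal E$ implies $\|a-a'\|^2\le2h$. The number of integer vectors of squared norm at most $2h$ is at most $e^{2h}\big(\sum_{j\in\mathbb Z}e^{-j^2}\big)^h\le14^h$. Within a group, a pair is determined by its first entry. Greedy coloring therefore splits each group into at most $14^h$ valid classes. The total is at most $28^hn\le n^{1+\delta}$. ∎

**Proof of Theorem 7.3.** Take $c,\beta$ from Lemma C.1, and let $\xi=\beta/4$.

*Layering.* Consider a directed graph with $M$ edges and no isolated vertices. Color its vertices randomly with $\mathbb Z_\ell$, and keep only the edges from color $i$ to color $i+1$ [6]. Split each vertex of color $0$ into a source and a sink, obtaining layers $0,\dots,\ell$. Call a source *cyclic* if it reaches its own sink.

A cyclic source gives an $\ell$-cycle, and an $\ell$-cycle gives a cyclic source with probability at least $\ell^{-\ell}$. One source can be tested in $O(M)$ time.

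Let $n=\Theta(M^{1/(2C)})$ be a power of $c$, and let $k=\lceil3n^{2-\beta}\rceil$. Divide the sources into $O(M/n^2)$ batches of size at most $|\mathcal E|$. In each batch, first test $O(n^\beta)$ random sources. If the batch has more than $n^{2-\beta}$ cyclic sources, this finds one with constant probability. The following step handles the remaining case.

*The instance.* Assign distinct pairs of $\mathcal E$ to the sources of the batch, and give each sink the pair of its source. Make one copy of the layered graph for each class. In that copy, keep only the sources and sinks whose pair is in the class. Let $R_i$ consist of the edges between layers $i-1$ and $i$ in all copies, so we may take $N=\Theta(Mn^{1+\delta})$.

Give all vertices distinct identifiers of magnitude $O(N)$, and let $L=N^{\ell+4}$. An inner vertex has its identifier as its value. For the pair $(a,b)$, the source has value $aL$ plus its identifier, and the sink has value $bL$ plus its identifier.

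*Correctness.* A join result is a path from a source with pair $(a,b)$ to a sink with pair $(a',b')$ of the same class. It lies within $O(N)$ of the *site* $(aL,0,\dots,0,b'L)$, which we then call occupied. Either the two pairs are equal and the source is cyclic, or $(a,b')\notin\mathcal E$.

Suppose the batch has at most $n^{2-\beta}$ cyclic sources. Then at most $k$ sites are occupied, so $\mathrm{opt}_z=O(N^{\ell+2})$. Any solution of cost $O(\mathrm{opt}_z)$ therefore has a center within $L/3$ of every occupied site.

If the join is nonempty, run the assumed algorithm and round each returned center to its nearest site. If that site's pair is assigned to a source, test the source. With probability at least $2/3$, this tests every cyclic source of the batch. All answers are verified, so a constant number of repetitions of the whole procedure gives success probability $2/3$.

*Running time.* Lemma C.1 costs $\tilde O(M)$ once. For one batch, building the instance and clustering it takes
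$$O(Nk^{1/2-\delta}+k^C)=O(Mn^{1+\delta}\,n^{1-2\delta}+M)=O(Mn^{2-\delta})$$
time. The tests take $O(M(n^\beta+k^{1+\xi}))=O(Mn^{2-\beta/2})$ time. Over all batches, the total is $O(M^{2-\varepsilon_0})$ with $\varepsilon_0=\min\{\delta,\beta/2\}/(2C)$. This number does not depend on $\ell$, contradicting the hypothesis. ∎
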